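# Minimax Rates for Operator-Regularized Covariance Function Estimation under Heterogeneous Sampling Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional data are often recorded at times whose distribution varies from curve to curve. We study the operator-regularized covariance estimator of Wong and Zhang (2017) in this situation. Each of $n$ centered curves with sub-Gaussian marginals is observed, with sub-Gaussian noise, at $m$ independent times. The laws of the times are arbitrary, except that their average over each curve has density at most $1/\delta$. The value $\delta=0$ imposes no restriction and includes all fixed designs. The covariance has bounded Schatten $p$-norm on the Sobolev space of order $r\ge2$. For $1\le p<2$, we prove that the minimax squared empirical $L^2$ error under the least favorable such design has exact order

$$(nm)^{-\frac{2r}{2r+1}}+\min\Big\{n^{-\frac{2r}{2r+1}},\ \frac{(n\delta^{2r+1})^{p/(2rp+2)}}{n\delta},\ \frac1{n\delta^2}\Big\},$$

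and that the estimator attains it. For $p=2$ the same holds up to a logarithmic factor. The case $\delta=0$ sharpens both convergence theorems of Wong and Zhang and removes their periodicity assumption. For $p<2$, intermediate $\delta$ and large $m$, every estimator linear in the raw covariances is suboptimal by a power of $n$.

## 1 Introduction

In functional data analysis, one observes independent copies $X_1,\dots,X_n$ of a random function $X$ on $[0,1]$ through measurements

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.$$

Principal component analysis, regression and curve prediction all require an estimate of the covariance function $C_0$ of $X$. Its accuracy depends on $n$, on $m$, and on how the times $T_{ij}$ are placed. Throughout, $r\ge2$ is an integer smoothness index and $\alpha=2r/(2r+1)$.

Independent and identically distributed times have been studied extensively. Li and Hsing (2010) and Zhang and Wang (2016) analyzed local linear smoothers. In a tensor product reproducing kernel Hilbert space (RKHS), Cai and Yuan (2010) obtained the squared error $n^{-1}+(nm)^{-\alpha}$ up to a logarithm. Rates of this type were later proved for trace-norm penalties by Wang, Wong and Zhang (2022) and for neural networks by Terada and Yara (2026). Gupta and Sriperumbudur (2026) removed the logarithm for spectral filters outside a very sparse regime. Chang and Hu (2026) showed that, with few visits, a Sobolev bound on the covariance kernel and a Sobolev bound on the paths can give different minimax rates. Yan and Yao (2026) treated larger bivariate classes.

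The work closest to ours is Wong and Zhang (2017). They penalize the Schatten $p$-norm of the covariance operator on a Sobolev space, $1\le p\le2$, and their guarantees hold for arbitrary designs. The squared empirical error has order $n^{-r/(r+1)}$ in their Theorem 2, and order $n^{-\alpha}\log n$ for periodic functions in their Theorem 3. Neither bound improves with $m$. The bounds above do improve with $m$, but rely on a common sampling distribution.

Many studies fall between these two settings, since each subject has individual visit windows or an individual follow-up period. We describe such designs by a parameter $\delta\in[0,1]$, which can be read as the width of a visit window. Under sub-Gaussian conditions and with a known mean, as in Wong and Zhang (2017), we prove three results.

1. For $p<2$, their estimator attains the rate in the abstract, uniformly over designs with parameter $\delta$. For $p=2$ it does so up to a logarithm. In particular, for every design and without periodicity, the squared error has order at most $n^{-\alpha}$ if $p<2$ and $(\log n/n)^{\alpha}$ if $p=2$.
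2. For every $n$, $m$ and $\delta$, there is a design in the class under which no estimator improves on the rate in the abstract.
3. Over the same class of designs, linear smoothers cannot improve on $\min\{n^{-\alpha},(n\delta^2)^{-1}\}$. The trace-norm estimator is polynomially faster when $\delta$ is intermediate and $m$ is large.

The main technical step is Lemma 5. It bounds the between-curve noise on a sum of two infinite-dimensional spaces that may be almost collinear under the design. Errors are measured where pairs of times are sampled. Extrapolation to unobserved regions, as in Descary and Panaretos (2019), is a different problem.

Section 2 defines the estimator and the designs, and Section 3 states the results. All proofs are in the supplement that follows.

## 2 Methodology

### 2.1 Spectrally regularized covariance estimator

Let $\mathcal H$ be the Sobolev space of order $r$ on $[0,1]$, with any Hilbert norm equivalent to the usual one, and let $K$ be its reproducing kernel. A function $g\in\mathcal H\otimes\mathcal H$ defines an operator on $\mathcal H$ by $(\mathcal C_gf)(s)=\langle g(s,\cdot),f\rangle_{\mathcal H}$. For $1\le p\le2$, let $\|g\|_{(p)}$ be the $\ell_p$ norm of its singular values. Then

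$$\|g\|_\infty\le \sup_tK(t,t)\,\|g\|_{(p)}.\tag{1}$$

For $m\ge2$ and a hypothesis set $\mathcal F\subseteq\mathcal H\otimes\mathcal H$, the estimator of Wong and Zhang (2017) is

$$\hat C_\lambda\in\arg\min_{C\in\mathcal F}\Big[\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}\{Y_{ij}Y_{ik}-C(T_{ij},T_{ik})\}^2+\lambda\|C\|_{(p)}^p\Big].\tag{2}$$

The choices $p=1$ and $p=2$ give the trace-norm and Hilbert–Schmidt penalties. Positive semi-definiteness can be imposed through $\mathcal F$.

### 2.2 A scale of sampling designs

For $0<\delta\le1$, a design belongs to $\mathcal D(\delta)$ if the $T_{ij}$ are independent and have densities $f_{ij}$ satisfying

$$\frac1m\sum_{j=1}^mf_{ij}(t)\le\frac1\delta\qquad\text{for all } i \text{ and } t.$$

The class $\mathcal D(0)$ consists of all designs with independent times, including all fixed designs. No lower bound or smoothness is required of the densities, and they need not be known.

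Independent uniform times belong to $\mathcal D(1)$. Independent times that are uniform on arbitrarily placed windows of length $\delta$ belong to $\mathcal D(\delta)$. The windows of one curve may coincide, as with functional fragments.

We use the empirical norm and its population version. For a nonrandom function $g$, these are

$$\|g\|_n^2=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}g(T_{ij},T_{ik})^2,\qquad \|g\|_\nu^2=\mathbb E\|g\|_n^2=\int g^2\,d\nu,$$

where $\nu$ is the average law of the pairs $(T_{ij},T_{ik})$.

## 3 Asymptotic properties

### 3.1 Assumptions

Fix $M,b_0>0$.

**Assumption 1.** $\mathbb EX(t)=0$ for all $t$, $C_0\in\mathcal F$, and $\|C_0\|_{(p)}\le M$.

**Assumption 2.** The process $X$ is jointly measurable and the errors are independent. The curves, the errors and the times form three independent families.

**Assumption 3.** Each $X(t)$ and each $\varepsilon_{ij}$ has moment generating function at most $\exp(b_0^2x^2/2)$ at every $x\in\mathbb R$.

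**Assumption 4.** The design belongs to $\mathcal D(\delta)$, where $0\le\delta\le1$.

Constants denoted by $c$, or implied by $\lesssim$ and $\asymp$, depend only on $r,p,M,b_0$ and the norm of $\mathcal H$.

### 3.2 Rate of convergence

Define

$$R_p=(nm)^{-\alpha}+\min\Big\{n^{-\alpha},\ \frac{(n\delta^{2r+1})^{p/(2rp+2)}}{n\delta},\ \frac1{n\delta^2}\Big\},\tag{3}$$

where the last two entries are infinite if $\delta=0$. For $p<2$, put $\kappa_N=N^{-\alpha}$ and $\bar R_p=R_p$. For $p=2$, put

$$\kappa_N=\{\log(eN)/N\}^{\alpha},\qquad \bar R_2=\kappa_{nm}+\min\{\kappa_n,(n\delta^2)^{-1}\}.$$

When $p=2$ and $\delta>0$, the first two entries of the minimum in (3) coincide. Hence $R_2\le\bar R_2\le R_2\log^\alpha(enm)$.

**Theorem 1.** *Under Assumptions 1–4, the following hold for all $n\ge1$ and $m\ge2$.*

*(a) For each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,*

$$\|\hat C_\lambda-C_0\|_n^2+\|\hat C_\lambda-C_0\|_\nu^2\le c\lambda$$

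*simultaneously for all $\lambda\ge c\bar R_p/\epsilon$ and all minimizers in (2).*

*(b) If $\|C\|_{(p)}\le M$ for all $C\in\mathcal F$, then for every nonrandom $\lambda\ge0$,*

$$\mathbb E\big(\|\hat C_\lambda-C_0\|_n^2+\|\hat C_\lambda-C_0\|_\nu^2\big)\le c(\bar R_p+\lambda).$$

Part (a) permits a data-dependent $\lambda$. In part (b), one may take $\mathcal F$ to be the positive semi-definite part of the ball of radius $M$, where a minimizer exists by weak compactness. The choice $\lambda=0$ then attains $\bar R_p$ without knowledge of $\delta$.

For $\delta=0$ we have $\bar R_p\asymp\kappa_n$, and the constants are uniform over fixed designs. By conditioning, the empirical bound extends to arbitrarily dependent times. The tuning conditions in Theorems 2 and 3 of Wong and Zhang (2017) both imply $\kappa_n/\lambda\to0$ in probability. Part (a) therefore gives their conclusions, including the design-uniform versions, without periodicity. It also allows a smaller $\lambda$.

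For $p<2$, the minimum in (3) has three phases.

| Range of $\delta$ | Value of the minimum |
|---|---|
| $\delta\le n^{-1/(2r+1)}$ | $n^{-\alpha}$ |
| $n^{-1/(2r+1)}\le\delta\le n^{-1/(4r+1+2/p)}$ | $(n\delta)^{-1}(n\delta^{2r+1})^{p/(2rp+2)}$ |
| $\delta\ge n^{-1/(4r+1+2/p)}$ | $(n\delta^2)^{-1}$ |

For fixed $\delta>0$, the rate $n^{-1}+(nm)^{-\alpha}$ thus holds even if all the times have different distributions.

### 3.3 Lower bounds

Let $\mathcal P_p$ be the class of centered Gaussian processes with $\|C_0\|_{(p)}\le M$ and $\sup_tC_0(t,t)\le b_0^2$. In this subsection Assumption 2 holds and the errors are $N(0,b_0^2)$.

**Theorem 2.** *Let $1\le p\le2$. For all $n\ge1$, $m\ge2$ and $\delta\in[0,1]$, there is a design in $\mathcal D(\delta)$ such that*

$$\inf_{\tilde C}\sup_{\mathcal P_p}\Pr\big(\|\tilde C-C_0\|_n^2\ge cR_p\big)\ge c>0.$$

*The infimum is over all estimators, including those that know the law of the design.*

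Theorems 1(b) and 2 give, for $1\le p<2$,

$$\sup_{\mathcal D(\delta)}\ \inf_{\tilde C}\ \sup_{\mathcal P_p}\ \mathbb E\|\tilde C-C_0\|_n^2\asymp R_p .$$

In particular, no guarantee that is uniform over all designs can improve on $n^{-\alpha}$, however large $m$ is. A particular design may of course be easier than the least favorable one. For $p=2$, we do not close the logarithmic gap.

Call an estimator *linear* if it has the form $w_0+\sum_{i,j,k}w_{ijk}Y_{ij}Y_{ik}$, where the bivariate functions $w_0,w_{ijk}$ depend only on the design. With a known mean and tuning that does not use the responses, this covers local polynomial smoothers, the estimator of Cai and Yuan (2010), and unprojected spectral filters.

**Theorem 3.** *For all $n\ge1$, $m\ge2$ and $\delta\in[0,1]$, there is a design in $\mathcal D(\delta)$ under which every linear estimator satisfies*

$$\sup_{\mathcal P_1}\mathbb E\|\tilde C-C_0\|_n^2\ge c\min\{n^{-\alpha},(n\delta^2)^{-1}\}.$$

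Since $\mathcal P_1\subseteq\mathcal P_p$, linear estimators miss the middle phase for every $p<2$. For example, take $r=2$, $p=1$, $\delta=n^{-1/10}$ and $m\ge n^{1/48}$. The trace-norm estimator attains $n^{-49/60}$, whereas linear estimators cannot improve on $n^{-48/60}$.

## Supplement: proofs

### S1 Entropy bounds

Put $\gamma=1/p-1/2$ and $\mathcal B=\{g:\|g\|_{(p)}\le1\}$. Let $\mathsf H(\rho,\mathcal G)$ be the logarithm of the $\rho$-covering number of $\mathcal G$.

For $a\ge0$, define $P_af\in\mathcal H$ as follows. Its derivatives of orders $0,\dots,r-1$ at zero are those of $f$. Its $r$th derivative is the $L^2$ projection of $f^{(r)}$ onto piecewise polynomials of degree less than $r$ on $2^a$ equal intervals. Thus $P_af$ is piecewise polynomial of degree less than $d:=2r$. Set $P_{-1}=0$ and

$$\mathcal B_k=\{[(\mathrm{Id}-P_k)\otimes(\mathrm{Id}-P_k)]g:\ g\in\mathcal B\},\qquad\text{so that }\mathcal B_{-1}=\mathcal B.$$

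**Lemma 1.** *In $L^2(\mu)$, uniformly over probability measures $\mu$ on $[0,1]^2$, $\rho>0$ and $k\ge-1$,*

$$\mathsf H(\rho,\mathcal B_k)\lesssim2^{-k\gamma/r}\rho^{-1/r}\quad(p<2),\qquad \mathsf H(\rho,\mathcal B)\lesssim\rho^{-1/r}\log(2+1/\rho)\quad(p=2).$$

*Proof.* An equivalent Hilbert norm changes $\|\cdot\|_{(p)}$ by bounded factors. We may therefore use $\|f\|_{\mathcal H}^2=\sum_{j<r}f^{(j)}(0)^2+\int (f^{(r)})^2$. The $P_a$ are then orthogonal projections increasing to the identity. In the formula

$$(f-P_af)(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}(f-P_af)^{(r)}(s)\,ds,$$

complete dyadic intervals contribute zero. Hence $\|f-P_af\|_\infty\le2^{-a(r-1/2)}\|f\|_{\mathcal H}$.

Let $\mathcal H_a=(P_a-P_{a-1})\mathcal H$. Its dimension is $\lesssim2^a$, and any orthonormal basis $(h_j)$ satisfies $\sum_jh_j(t)^2\lesssim2^{-a(2r-1)}$. With $u=2^a$ and $v=2^b$, the embedding $J_{ab}:\mathcal H_a\otimes\mathcal H_b\to L^2(\mu)$ therefore satisfies

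$$\operatorname{rank}J_{ab}\lesssim uv,\qquad\|J_{ab}\|_{\rm HS}\lesssim(uv)^{1/2-r}.\tag{4}$$

*The case $p<2$.* By symmetry, consider $a\le b$. The projection $\mathcal B^{ab}$ of $\mathcal B$ onto $\mathcal H_a\otimes\mathcal H_b$ lies in the unit Schatten ball.

Write $e_j$ for the $j$th dyadic entropy number. Theorem 1.1 of Hinrichs, Prochno and Vybíral (2017) gives $e_j(S_p^N\to S_2^N)\lesssim(N/j)^\gamma$ for all $j,N$, where $S_p^N$ is the Schatten class of $N\times N$ matrices. Sudakov's inequality gives $e_j(J_{ab})\lesssim j^{-1/2}\|J_{ab}\|_{\rm HS}$. Using $e_{2j-1}(ST)\le e_j(S)e_j(T)$, we obtain

$$e_j(\mathcal B^{ab})\lesssim\rho_{ab}(uv/j)^{1/p},\qquad\rho_{ab}=(uv)^{-r}u^{-\gamma}.$$

Thus $\mathsf H(\rho,\mathcal B^{ab})\lesssim uv(\rho_{ab}/\rho)^p$. For $\rho<\rho_{ab}$, refine a $\rho_{ab}$-net by the volume bound in dimension $\lesssim uv$. Together these estimates give, for all $\rho>0$,

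$$\mathsf H(\rho,\mathcal B^{ab})\lesssim uv\log(1+\rho_{ab}/\rho).\tag{5}$$

For $b\ge a>k$, set

$$\rho_a=\rho2^{-\gamma(a-k)/2},\qquad D_a=(2^{-\gamma a}/\rho_a)^{1/r},\qquad x=2^{a+b}/D_a,$$

so that $\rho_{ab}=x^{-r}\rho_a$. Cover $\mathcal B^{ab}$ at radius $\rho_a\min(x,1/x)^{1/2}$. These radii sum to $\lesssim\rho$. By (5), the entropies sum to at most a constant times

$$\sum_{a>k}D_a\sum_bx\log\{1+x^{-r}\max(x,1/x)^{1/2}\}\lesssim\sum_{a>k}D_a\lesssim2^{-k\gamma/r}\rho^{-1/r}.$$

The inner sum is bounded because $x$ runs through a geometric sequence and $r\ge2$. Only finitely many of the covers have more than one member. Their product divides $\mathcal B_k$ into sets of diameter $\lesssim\rho$, which proves the claim.

*The case $p=2$.* For $L\ge1$, the blocks with $a+b\le L$ have total dimension $\lesssim L2^L$. By (4), the others have total squared Hilbert–Schmidt norm $\lesssim L2^{-L(2r-1)}$. We may assume $\rho\lesssim1$, by (1). Taking $2^L\asymp\rho^{-1/r}$ shows that the number $q(\rho)$ of singular values $s_j>\rho$ of $\mathcal H\otimes\mathcal H\to L^2(\mu)$ is $\lesssim\rho^{-1/r}\log(2+1/\rho)$. The volume bound for ellipsoids gives

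$$\mathsf H(2\rho,\mathcal B)\le\sum_{s_j>\rho}\log(3s_j/\rho)\lesssim\sum_{l\ge0}q(2^l\rho)\lesssim\rho^{-1/r}\log(2+1/\rho).\qquad\square$$

Consequently, for each $N\ge1$ there are $A>0$ and $\beta\in[1/r,1]$ such that, for all $\mu$ and $\rho$,

$$\mathsf H(\rho,\mathcal B)\le A\rho^{-\beta},\qquad(A/N)^{2/(2+\beta)}\lesssim\kappa_N.\tag{6}$$

For $p<2$, take $\beta=1/r$ and $A\asymp1$. For $p=2$, take $\beta=1/r+1/\{2\log(eN)\}$ and $A\asymp\log(eN)$. By (1), the class $\{g^2:g\in\mathcal B\}$ also satisfies (6).

### S2 Maximal inequalities

We subtract a quadratic term from each process, following the offset method of Liang, Rakhlin and Sridharan (2015).

**Lemma 2.** *Let $G$ be a continuous random linear functional on a seminormed space, with $\mathbb Ee^{G(g)}\le e^{\sigma^2\|g\|^2/2}$ for all $g$. Suppose $\mathsf H(\rho,\mathcal G)\le A\rho^{-\beta}$ for all $\rho$, where $0<\beta\le1$. Then, for every $\eta>0$ and with an absolute constant,*

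$$\mathbb E\sup_{g\in\mathcal G}\{G(g)-\eta\|g\|^2\}\lesssim\eta(A\sigma^2/\eta^2)^{2/(2+\beta)}.$$

*Proof.* Let $\bar g$ be a nearest point to $g$ in a minimal $\rho$-net. Then

$$G(g)-\eta\|g\|^2\le\{G(\bar g)-\tfrac\eta2\|\bar g\|^2\}+G(g-\bar g)+\eta\rho^2.$$

For each net point, the term in braces has moment generating function at most one at $\eta/\sigma^2$. Its expected maximum is thus at most $\sigma^2A\rho^{-\beta}/\eta$. Dudley's chaining bound gives $\mathbb E\sup_g G(g-\bar g)\lesssim\sigma A^{1/2}\rho^{1-\beta/2}$. Choose $\rho^{2+\beta}=A\sigma^2/\eta^2$. $\square$

Put $E_0=[0,1]$ and $E_l=(2^{l-1},2^l]$ for $l\ge1$.

**Lemma 3.** *Let $(U_a,z_a)$, $a\le N$, be random elements of $[0,1]^2\times\mathbb R$ with $\Pr(|z_a|>x)\le2e^{-x/c}$. Let $\omega_a$ be independent uniform signs, independent of these elements. If $\mathcal G$ satisfies (6) and $\eta>0$ is a fixed constant, then*

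$$\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_{a}\{\omega_az_ag(U_a)-\eta g(U_a)^2\}\lesssim\kappa_N.$$

*Proof.* Condition on all $(U_a,z_a)$. Split the sum over the sets $S_l=\{a:|z_a|\in E_l\}$, and let $\pi_l=|S_l|/N$. For the squared seminorm $N^{-1}\sum_{a\in S_l}g(U_a)^2$, the entropy is at most $A\pi_l^{\beta/2}\rho^{-\beta}$. Lemma 2 with $\sigma^2=4^l/N$ bounds the contribution of $S_l$ by $c\kappa_N4^l\pi_l^{1/(2r+1)}$. Since $\mathbb E\pi_l\lesssim\exp(-2^l/c)$, Jensen's inequality shows that the expectations sum to $\lesssim\kappa_N$. $\square$

### S3 A projection bound for heterogeneous curves

For a bounded function $\phi\ge0$ on an interval, let $\Pi_\phi(s,s')$ be the kernel of the orthogonal projection of $L^2(\phi)$ onto polynomials of degree less than $d$. Set $\Pi_\phi=0$ if $\phi=0$ almost everywhere.

The next lemma iterates a continuous version of the leverage-reducing reweighting of Cohen et al. (2015). The weights solve a scatter equation of the type studied by Maronna (1976).

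**Lemma 4.** *Let $0\le f\le\Lambda$ on an interval in $[0,1]$, with $\int f\le1$. Then $f=\sum_{a\ge0}f^a$ almost everywhere, where $f^a\ge0$ and, with $f^{\ge a}=\sum_{b\ge a}f^b$,*

$$\int f^{\ge a}\le2^{-a},\qquad f^a(s)\Pi_{f^a}(s,s)\le2^{a+1}d\Lambda.$$

*Proof.* Suppose the remainder $\phi=f-\sum_{b<a}f^b$ has mass $x\le2^{-a}$. If $x\le2^{-a-1}$, take $f^a=0$. Otherwise put $h=2^{a+1}d$, so that $hx>d$.

Let $q(s)=(1,s,\dots,s^{d-1})^\top$. Define $\varrho(z)=z$ for $z\le h$ and $\varrho(z)=h+h\log(z/h)$ for $z>h$. For positive definite $S$, let

$$F(S)=\log\det S-\int\varrho(q^\top Sq)\,\phi .$$

The negative part of $\log|\theta^\top q|$ has bounded integral on $[0,1]$, uniformly over unit vectors $\theta$, as one sees by factoring the polynomial. Since $\varrho(z)\ge h\log(z/h)$, it follows that $F(S)\le(d-hx)\log\|S\|_{\rm op}+C$ for some $C$ independent of $S$. Also $F(S)\le\log\det S$. Thus $F$ attains its maximum, and at the maximizer

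$$S^{-1}=\int w\,qq^\top\phi,\qquad w=\min\{1,h/(q^\top Sq)\}.$$

Take $f^a=w\phi$. Then $\Pi_{f^a}(s,s)=q(s)^\top Sq(s)$, so $f^a(s)\Pi_{f^a}(s,s)\le h\Lambda$. Moreover,

$$d=\int w\,q^\top Sq\,\phi\ge h\int_{\{w<1\}}\phi .$$

The new remainder $(1-w)\phi$ therefore has mass at most $2^{-a-1}$, which completes the induction. $\square$

Let $f_i,f_i'$, $i\le n$, be probability densities on $[0,1]$ bounded by $\Lambda$. Let $\zeta_i$ be independent, centered, jointly measurable random fields with $\mathbb E\zeta_i(s,t)^2\le\sigma^2$. Define

$$\bar f=\frac1n\sum_if_i\otimes f_i',\qquad G(g)=\frac1n\sum_i\iint\zeta_i\,g\,(f_i\otimes f_i'),\qquad\|g\|^2=\iint g^2\bar f.\tag{7}$$

Let $V_u$ be the closed span in $L^2(\bar f)$ of all $q\otimes h$ and $h\otimes q$. Here $h$ is any bounded measurable function, and $q$ is piecewise polynomial of degree less than $d$ on $u$ equal intervals.

**Lemma 5.** *Write $\Gamma(V)=\mathbb E\sup\{G(g)^2:g\in V,\ \|g\|\le1\}$. Then*

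$$\Gamma(L^2(\bar f))\le\sigma^2\Lambda^2/n,\qquad\Gamma(V_u)\lesssim\sigma^2u\Lambda/n.$$

*Proof.* By duality and independence,

$$\Gamma(L^2(\bar f))\le\frac{\sigma^2}{n^2}\iint_{\{\bar f>0\}}\frac{\sum_i(f_i\otimes f_i')^2}{\bar f}\le\frac{\sigma^2\Lambda^2}n.$$

For the second claim, drop the factors $1/n$ from (7). The required bound becomes $c\sigma^2u\Lambda$. By continuity, it suffices to consider finite sums of the functions spanning $V_u$.

*Reduction to pieces.* Suppose each $f_i\otimes f_i'$ is a sum of nonnegative pieces indexed by $\iota$. Then $G=\sum_\iota G_\iota$ and $\|g\|^2=\sum_\iota\|g\|_\iota^2$. By Cauchy–Schwarz,

$$\sup_g\frac{G(g)^2}{\|g\|^2}\le\sum_\iota\sup_g\frac{G_\iota(g)^2}{\|g\|_\iota^2}.$$

Cut the square into its $u^2$ cells $I\times J$. On each cell, apply Lemma 4 to the restrictions of $f_i$ and $f_i'$, and write

$$f_i\otimes f_i'=\sum_{a\ge0}f_i^a\otimes (f_i')^{\ge a}+\sum_{a\ge0}f_i^{\ge a+1}\otimes (f_i')^a.$$

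Up to exchanging coordinates, each piece has the form $(\phi_i\otimes\psi_i)_{i\le n}$, where, with $x=2^{-a}$,

$$\phi_i,\psi_i\le\Lambda,\qquad\int\phi_i\le x,\qquad\int\psi_i\le x,\qquad\phi_i(s)\Pi_{\phi_i}(s,s)\le2d\Lambda/x.\tag{8}$$

We show that such a piece contributes at most $c\sigma^2x\Lambda/u$. Summing over $a$ and the cells then proves the lemma.

*The two subspaces separately.* Work in $\mathcal L=\bigoplus_iL^2(\phi_i\otimes\psi_i)$. Identify a function $g$ with $(g,\dots,g)$ and put $\zeta=(\zeta_i)_i$, so that $G_\iota(g)=\langle\zeta,g\rangle$. For nonrandom $e\in\mathcal L$, independence gives

$$\mathbb E\langle\zeta,e\rangle^2\le\sum_i\mathbb E\|\zeta_i\|^2\|e_i\|^2\le\sigma^2x^2\|e\|^2.\tag{9}$$

For each $s\in I$, choose measurably an orthonormal basis $q_{s,1},\dots,q_{s,d}$ of the polynomials of degree less than $d$, for the measure $\sum_i\phi_i(s)\psi_i(t)\,dt$. Omit those $s$ for which this measure vanishes. Thus

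$$\sum_i\phi_i(s)\int q_{s,l}^2\psi_i=1.\tag{10}$$

The map $W:(y_l)_{l\le d}\mapsto\sum_ly_l(s)q_{s,l}(t)$ is an isometry from $L^2(ds)^d$ into $\mathcal L$. Its range $\mathcal V_2$ contains all bounded functions that are polynomials of degree less than $d$ in $t$. Define $\mathcal V_1$ in the same way with the coordinates exchanged. Let $Q_1,Q_2$ be the orthogonal projections onto these spaces. By independence, Cauchy–Schwarz and (10),

$$\mathbb E\|Q_2\zeta\|^2=\int_I\sum_{l,i}\phi_i(s)^2\,\mathbb E\Big(\int\zeta_i(s,t)q_{s,l}(t)\psi_i(t)\,dt\Big)^2ds\le\frac{d\sigma^2x\Lambda}u.\tag{11}$$

The same bound holds for $Q_1$.

*Their near intersection.* Let $\mathcal R$ act on the $i$th component of $\mathcal L$ as the projection $\Pi_{\phi_i}$ in the variable $s$. It is an orthogonal projection that fixes $\mathcal V_1$. The operator $\mathcal RW$ has kernel $\Pi_{\phi_i}(s',s)\phi_i(s)q_{s,l}(t)$ from $(s,l)$ to $(i,s',t)$. By (8) and (10),

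$$\operatorname{tr}(Q_2\mathcal RQ_2)=\|\mathcal RW\|_{\rm HS}^2=\int_I\sum_{l,i}\phi_i(s)^2\Pi_{\phi_i}(s,s)\Big(\int q_{s,l}^2\psi_i\Big)ds\le\frac{2d^2\Lambda}{xu}.$$

Let $\mathcal E\subseteq\mathcal V_2$ be spanned by the eigenvectors of $Q_2\mathcal RQ_2$ with eigenvalue greater than $1/2$. Then $\dim\mathcal E\le4d^2\Lambda/(xu)$.

The space $\mathcal V_1+\mathcal E$ is the orthogonal sum of $\mathcal V_1$ and a nonrandom space of dimension at most $\dim\mathcal E$. By (9) and (11), the projection $Q_*$ onto it satisfies

$$\mathbb E\|Q_*\zeta\|^2\le\mathbb E\|Q_1\zeta\|^2+\sigma^2x^2\dim\mathcal E\lesssim\sigma^2x\Lambda/u.\tag{12}$$

On the cell, write $g=g_1+e+h$, where $g_1\in\mathcal V_1$, $e\in\mathcal E$ and $h\in\mathcal V_2\ominus\mathcal E$. The definition of $\mathcal E$ gives $\langle e,(\mathrm{Id}-\mathcal R)h\rangle=0$. Hence

$$\|g\|^2\ge\|(\mathrm{Id}-\mathcal R)(e+h)\|^2\ge\|(\mathrm{Id}-\mathcal R)h\|^2\ge\|h\|^2/2.$$

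It follows that

$$|\langle\zeta,g\rangle|\le\|Q_*\zeta\|\,\|g-h\|+\|Q_2\zeta\|\,\|h\|\lesssim(\|Q_*\zeta\|+\|Q_2\zeta\|)\|g\|.$$

Now (11) and (12) give the required bound. $\square$

### S4 Proof of Theorem 1

Put $\xi_{ijk}=Y_{ij}Y_{ik}-C_0(T_{ij},T_{ik})$ and $\zeta_i=X_i\otimes X_i-C_0$. By Assumption 3, all $\xi_{ijk}$ and $\zeta_i(s,t)$ have uniformly exponential tails. Write $\langle\cdot,\cdot\rangle_n$ for the inner product of $\|\cdot\|_n$, and define the nonnegative variables

$$\Omega=\sup_{g\in\mathcal B}\{2\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2\},\qquad\Omega'=\sup_{g\in\mathcal B}\{\|g\|_\nu^2-2\|g\|_n^2\}.$$

We first prove

$$\mathbb E(\Omega+\Omega')\lesssim\bar R_p.\tag{13}$$

We use repeatedly that the supremum of an average is at most the average of the suprema.

**Step 1: arbitrary designs.** The expression defining $\Omega$ is an average over ordered pairs $j\ne k$. Fix a pair. Given the design, the variables $\xi_{ijk}$, $i\le n$, are independent and centered. Symmetrization and Lemma 3 with $N=n$ yield

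$$\mathbb E\Omega\lesssim\kappa_n.\tag{14}$$

**Step 2: variation within curves.** Let $\eta=1/20$ and $G^*(g)=\mathbb E(\langle\xi,g\rangle_n\mid X_1,\dots,X_n)$. Define

$$\Omega_1=\sup_{\mathcal B}\{\langle\xi,g\rangle_n-G^*(g)-\eta\|g\|_n^2-\eta\|g\|_\nu^2\},\qquad\Omega_2=\sup_{\mathcal B}\{G^*(g)-\eta\|g\|_\nu^2\}.$$

These definitions imply

$$\Omega\le2\Omega_1+2\Omega_2+\Omega'.\tag{15}$$

We use the representation of Hoeffding (1963), which Terada and Yara (2026) also apply to this loss. An average over $j\ne k$ equals an average, over permutations of $\{1,\dots,m\}$, of averages over $\lfloor m/2\rfloor$ disjoint pairs.

Fix a permutation. It gives $N=n\lfloor m/2\rfloor$ pairs of times $U_a$, with residuals $\xi_a$. The $(U_a,\xi_a)$ are independent given the curves. Let $(U_a',\xi_a')$ be a conditionally independent copy. By Jensen's inequality, the contribution of this permutation to $\mathbb E\Omega_1$ is at most

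$$\mathbb E\sup_{\mathcal B}\frac1N\sum_a\{\xi_ag(U_a)-\xi_a'g(U_a')-\eta g(U_a)^2-\eta g(U_a')^2\}.$$

Exchanging primed and unprimed variables at random bounds this by

$$2\,\mathbb E\sup_{\mathcal B}\frac1N\sum_a\{\omega_a\xi_ag(U_a)-\eta g(U_a)^2\},$$

to which Lemma 3 applies.

For $\Omega'$, write its argument as $\frac32(\|g\|_\nu^2-\|g\|_n^2)-\frac12(\|g\|_\nu^2+\|g\|_n^2)$. The same symmetrization produces the summands $\frac32\omega_ag(U_a)^2-\frac12g(U_a)^2$. Since $g^4\lesssim g^2$ on $\mathcal B$, Lemma 3 applies to the class of squares. Therefore

$$\mathbb E\Omega_1+\mathbb E\Omega'\lesssim\kappa_{nm}.\tag{16}$$

**Step 3: variation between curves.** Suppose $\delta>0$. For $S\subset\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$, let $f_i$ and $f_i'$ be the averages of $f_{ij}$ over $j\in S$ and over $j\notin S$. Both are bounded by $\Lambda=3/\delta$.

The quantities $G^*(g)$ and $\|g\|_\nu^2$ are the averages over $S$ of $G(g)$ and $\|g\|^2$ in (7). It therefore suffices to bound $\mathbb E\sup_{\mathcal B}\{G(g)-\eta\|g\|^2\}$ for a fixed $S$. For any subspace $V$,

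$$\mathbb E\sup_{g\in V}\{G(g)-\eta\|g\|^2\}=\Gamma(V)/(4\eta).$$

The first part of Lemma 5 thus gives

$$\mathbb E\Omega_2\lesssim(n\delta^2)^{-1}.\tag{17}$$

Now let $p<2$. Let $\zeta_i^l$ be $\zeta_i1\{|\zeta_i|\in E_l\}$ minus its pointwise mean. Then $|\zeta_i^l|\le2^{l+1}$, and its variance is at most $\sigma_l^2\lesssim4^l\exp(-2^l/c)$. Let $G_l$ be the functional (7) formed from these fields, so that $G=\sum_lG_l$. Hoeffding's lemma gives

$$\mathbb Ee^{G_l(h)}\le\exp\{4^{l+1}\|h\|^2/(2n)\},\qquad h\in L^2(\bar f).$$

Fix $u=2^k$ with $k\ge0$, and let $L=\lceil2(2r+1)/\gamma\rceil$. Put $u_l=2^{k+Ll}$ and $\eta_l=\eta2^{-l-1}$. For a given $l$, let $Q$ be the orthogonal projection onto $V_{u_l}$ and let $Q^\perp=\mathrm{Id}-Q$. Then

$$G_l(g)-\eta_l\|g\|^2=\{G_l(Qg)-\eta_l\|Qg\|^2\}+\{G_l(Q^\perp g)-\eta_l\|Q^\perp g\|^2\}.$$

By Lemma 5, the first term has expected supremum $\lesssim2^l\sigma_l^2u_l/(n\delta)$.

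For the second term, write $P=P_{k+Ll}$. We have

$$g-[(\mathrm{Id}-P)\otimes(\mathrm{Id}-P)]g=(P\otimes\mathrm{Id})g+[(\mathrm{Id}-P)\otimes P]g\in V_{u_l}.$$

Hence $Q^\perp\mathcal B=Q^\perp\mathcal B_{k+Ll}$. Since $Q^\perp$ is a contraction, Lemma 1 bounds the entropy of this set by $cu_l^{-\gamma/r}\rho^{-1/r}$. By Lemma 2, the second term has expected supremum $\lesssim8^lu_l^{-2\gamma/(2r+1)}n^{-\alpha}$.

Both bounds are summable in $l$, by the decay of $\sigma_l$ and the choice of $L$. Since $\sum_l\eta_l=\eta$,

$$\mathbb E\Omega_2\lesssim\frac u{n\delta}+u^{-2\gamma/(2r+1)}n^{-\alpha}.\tag{18}$$

If $n\delta^{2r+1}\ge1$, choose $u\asymp(n\delta^{2r+1})^{p/(2rp+2)}$. Both terms in (18) then have the order of the middle entry in (3). If $n\delta^{2r+1}<1$, that entry exceeds $n^{-\alpha}$ and is not needed. Combining (14)–(18) proves (13).

**Step 4: the estimator.** Put $g=\hat C_\lambda-C_0$ and $t=1+M+\|\hat C_\lambda\|_{(p)}$, so that $g/t\in\mathcal B$ and $t\ge1$. Comparing the objective in (2) at $\hat C_\lambda$ and $C_0$, and using the definitions of $\Omega$ and $\Omega'$, gives

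$$\tfrac12\|g\|_n^2+\lambda\|\hat C_\lambda\|_{(p)}^p\le t\Omega+\lambda M^p,\qquad\|g\|_\nu^2\le2\|g\|_n^2+t^2\Omega'.\tag{19}$$

In part (b), $t\le1+2M$, and the result follows from (13).

For part (a), Markov's inequality gives an event of probability at least $1-\epsilon$ on which $\Omega+\Omega'\le\lambda/2$ for all $\lambda\ge c\bar R_p/\epsilon$. Since $t\le2+M+\|\hat C_\lambda\|_{(p)}^p$, on this event

$$\|g\|_n^2+\lambda\|\hat C_\lambda\|_{(p)}^p\le\lambda(2+M+2M^p).$$

Thus $\|g\|_n^2\lesssim\lambda$ and $t\lesssim1$. The second inequality in (19) completes the proof. $\square$

### S5 Proofs of Theorems 2 and 3

Fix a smooth function $\chi$ equal to one on $[0,1/3]$ and zero on $[2/3,1]$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For integers $1\le u\le v$, define

$$\phi_k(s)=\varphi(3us-k+1),\quad k\le u,\qquad\psi_l(t)=\varphi(3v(t-2/3)-l+1),\quad l\le v.$$

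These functions have disjoint supports. They equal one on intervals $I_k\subset[0,1/3]$ and $J_l\subset[2/3,1]$ of lengths $1/(6u)$ and $1/(6v)$. Moreover,

$$\Big\|\sum_kx_k\phi_k\Big\|_{\mathcal H}^2\lesssim u^{2r-1}|x|^2,\qquad\Big\|\sum_ly_l\psi_l\Big\|_{\mathcal H}^2\lesssim v^{2r-1}|y|^2.\tag{20}$$

Below, $Z,Z',Z_1,Z_2,\dots$ are independent standard normal variables. Each process has a small constant factor $c_1$. By (1), a bound $\|C_0\|_{(p)}\lesssim c_1^2$ ensures membership in $\mathcal P_p$.

**Proof of Theorem 2.** It suffices to treat the two summands of $R_p$ separately. We use Assouad's method of testing one sign at a time.

*The term $(nm)^{-\alpha}$.* Use independent uniform times, which belong to every $\mathcal D(\delta)$. Let $v=\lceil(nm)^{1/(2r+1)}\rceil$ and $\tau=v^{-r}$. For uniformly distributed signs $\theta_l$, take

$$X=c_1Z\Big(\chi+\tau\sum_l\theta_l\psi_l\Big).$$

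By (20), this process belongs to $\mathcal P_1$ for every $\theta$. Its covariance equals $c_1^2\tau\theta_l$ on $[0,1/3]\times J_l$.

Let $w_l$ be the fraction of design pairs in this rectangle. Let $\hat\theta_l$ be the sign of the average of $\tilde C$ over these pairs, chosen arbitrarily if there are none. Then

$$\|\tilde C-C_0\|_n^2\ge c_1^4\tau^2D,\qquad D=\sum_lw_l1\{\hat\theta_l\ne\theta_l\}\in[0,1].$$

Let $n_l$ count the times in the support of $\psi_l$. Given the design, flipping $\theta_l$ produces Kullback–Leibler divergence at most $2c_1^2\tau^2n_l/b_0^2$, even if the Gaussian factor of every curve is revealed. By Pinsker's inequality, the total variation distance satisfies $\mathrm{TV}_l\le c_1\tau n_l^{1/2}/b_0$.

Given that a specified pair lies in the rectangle, the mean of $n_l$ is at most $1+nm/v\le2v^{2r}$. Hence $\mathbb E(w_l\mathrm{TV}_l)\le\mathbb Ew_l/2$ for small $c_1$. Since $\sum_l\mathbb Ew_l=1/18$,

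$$\mathbb ED\ge\tfrac12\sum_l\mathbb E\{w_l(1-\mathrm{TV}_l)\}\ge1/72.$$

Thus $\Pr(D\ge1/144)\ge1/144$, while $\tau^2\asymp(nm)^{-\alpha}$.

*The minimum in (3), for $\delta>1/6$.* Here the minimum is at most $36/n$. Compare Gaussian processes that are constant in time, with variances $c_1^2$ and $c_1^2(1+n^{-1/2}/2)$. The divergence is at most $1/8$ even for fully observed curves. The two-point testing bound gives the order $1/n$ under any design.

*The minimum in (3), for $\delta\le1/6$.* Set

$$v=\big\lfloor\min\{1/(6\delta),\,n^{1/(2r+1)}\}\big\rfloor,\qquad u=\big\lfloor\min\{v,\,(n/v^{2r+1})^{p/(2rp+2)}\}\big\rfloor.$$

Then $1\le u\le v$ and $u^{2r+2/p}v^{2r+1}\le n$. Also, $uv/n$ is at least a constant times the minimum in (3).

Assign the curves as evenly as possible to the $uv$ cells $(k,l)$. Each cell receives between $n/(2uv)$ and $2n/(uv)$ curves. A curve in cell $(k,l)$ has $\lfloor m/2\rfloor$ times uniform on $I_k$ and its other times uniform on $J_l$, all independent. This design belongs to $\mathcal D(\delta)$ because $6v\le1/\delta$. Each rectangle $I_k\times J_l$ contains at least a fraction $1/(8uv)$ of the design pairs.

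Let $\Theta=(\theta_{kl})$ be a uniformly distributed $u\times v$ sign matrix. Put $\tau^2=uv/(64n)$, $a^2=u^{1-2r-1/p}$ and $a'=\tau/a$. Define

$$X=c_1\Big\{Z\chi+Z'(1-\chi)+\sum_{k=1}^uZ_k\Big(a\phi_k+a'\sum_{l=1}^v\theta_{kl}\psi_l\Big)\Big\}.$$

We have $\mathbb E\operatorname{tr}\{(\Theta\Theta^\top)^2\}=uv^2+u(u-1)v\le2uv^2$. By the Markov and Hölder inequalities, $\|\Theta\Theta^\top\|_{S_p}\le4u^{1/p}v$ with probability at least $7/8$. Call such a matrix admissible.

By (20), the Gram matrix in $\mathcal H$ of the $u$ functions multiplying the $Z_k$ is bounded, in the positive semi-definite order, by a constant times

$$a^2u^{2r-1}\mathrm{Id}+a'^2v^{2r-1}\Theta\Theta^\top.$$

For admissible $\Theta$, it follows that

$$\|C_0\|_{(p)}\lesssim c_1^2\big(1+u^{2r+2/p}v^{2r+1}/n\big)\lesssim c_1^2,$$

so the process belongs to $\mathcal P_p$.

A curve in cell $(k,l)$ is constant on each of its two windows. After division by $c_1$, its two values have covariance matrix

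$$\begin{pmatrix}1+a^2&\tau\theta_{kl}\\ \tau\theta_{kl}&1+ua'^2\end{pmatrix}\succeq\mathrm{Id}.$$

Their law depends on $\Theta$ only through $\theta_{kl}$. Centered normal laws with covariances $\Sigma,\Sigma'\succeq\mathrm{Id}$ have divergence at most $\|\Sigma-\Sigma'\|_F^2/2$. Flipping one sign therefore gives total divergence at most $4\tau^2\cdot2n/(uv)=1/8$, and total variation distance at most $1/4$.

Estimate each sign from the average of $\tilde C$ over the design pairs in its rectangle. The fraction $D$ of wrong signs has mean at least $3/8$, so $\Pr(D\ge1/8)\ge1/4$. With probability at least $1/8$, therefore, $\Theta$ is admissible and

$$\|\tilde C-C_0\|_n^2\ge c_1^4\tau^2D/8\gtrsim uv/n.$$

The same probability bound then holds for at least one admissible $\Theta$. $\square$

**Proof of Theorem 3.** The argument follows the principle that linear risk depends only on second moments of the prior (Donoho, Liu and MacGibbon, 1990). The case $\delta>1/6$ is covered by the two-point bound above.

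For $\delta\le1/6$, use the preceding two-window design with

$$u=v=\big\lfloor\min\{1/(6\delta),\,n^{1/(4r+2)}\}\big\rfloor,$$

and condition on the times. Choose a cell $(k_0,l_0)$ and a sign $\omega$ uniformly, and let

$$X=c_1\{Z\chi+Z'(1-\chi)+v^{1/2-r}Z_1(\phi_{k_0}+\omega\psi_{l_0})\}.$$

By (20), each such process belongs to $\mathcal P_1$.

Fix a cell $(k,l)$ and let $\vartheta$ be the value of $C_0$ on $I_k\times J_l$. Under the prior,

$$\mathbb E\vartheta^2=c_1^4v^{-4r}\ge c_1^4v^2/n.$$

Write the average of $\tilde C$ over the design pairs in this rectangle as $L_1+L_2+L_3$. Here $L_1$ collects the products of a left-window and a right-window response from curves in this cell. The term $L_2$ collects such products from the other curves, and $L_3$ contains all remaining terms.

Negating $\omega$ and all right-window responses preserves the joint law. It fixes $L_3$ and negates $L_1+L_2-\vartheta$, so these two variables are orthogonal. Given $(k_0,l_0,\omega)$, the variables $L_2$ and $L_1-\vartheta$ are independent, and at least one has mean zero. They are therefore orthogonal too. The Bayes squared error is thus at least $\mathbb E(L_1-\vartheta)^2$.

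Averaging over the measurement errors can only decrease this quantity. It turns $L_1$ into $\sum_i\beta_iX_i(I_k)X_i(J_l)$, a sum over at most $2n/v^2$ curves, where $X_i(I_k)$ and $X_i(J_l)$ denote the constant values on the windows. Given the parameter, these products are independent, with mean $\vartheta$ and variance at least $c_1^4$. With $\beta=\sum_i\beta_i$, we get

$$\mathbb E(L_1-\vartheta)^2\ge(\beta-1)^2\,\mathbb E\vartheta^2+\frac{c_1^4\beta^2v^2}{2n}\ge\frac{c_1^4v^2}{4n}.$$

Each of the $v^2$ rectangles has empirical weight at least $1/(8v^2)$. The Bayes risk is consequently at least

$$\frac{c_1^4v^2}{32n}\asymp\min\{n^{-\alpha},(n\delta^2)^{-1}\}.\qquad\square$$
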